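# Distributed Agreement on Activity Driven Networks at Every Switching Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-square decay exponent of continuous-time consensus on activity driven networks, in which each activated node contacts $m$ random nodes and the network is redrawn with period $\Delta t$. Suppose that contacts are uniform, activity rates are at most $1/2$, and reciprocal contacts are counted twice. We show that an explicit formula gives the exponent within a factor of six, and within relative error $30/\sqrt m$, for every network size, activity profile and period. The formula involves only the degree distribution of the least active node. The proof rests on a sharp, dimension-free bound for the expected exponential of a sum of independent positive semidefinite matrices. For arbitrary contact lists, this bound determines the exponent within a factor $1+4(m+1)\Delta t$, whereas achieving a factor $\Delta t^{1-\epsilon}$ is NP-hard already for $m=2$.

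## I. Introduction

A basic question about a consensus protocol is how fast it converges. When the network is redrawn independently every $\Delta t$ units of time, Hatano and Mesbahi [1] bounded the convergence rate by the second largest eigenvalue $\gamma$ of $E[e^{-2\Delta tL}]$, where $L$ is the Laplacian of a snapshot. This expectation runs over exponentially many graphs. Even for Erdős–Rényi snapshots, it has been evaluated by truncating the exponential series [2]. It is also known that switching slows diffusion relative to the averaged network [3], and that the averaged network governs stability under fast enough switching [4], [5].

Ogura, Tagawa and Masuda [6] posed the problem for the *activity driven network* [7] and treated two regimes. In the sparse regime, they replaced the model by one with at most one activated node, for which they computed the expectation. In the fast-switching regime, they bounded $\gamma$ using such a one-star model, for $\Delta t$ below an unspecified threshold. Zino, Rizzo and Porfiri [8] analyzed a discrete-time protocol perturbatively in the heterogeneity of the activities. These results do not cover many overlapping stars that persist for a long time.

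In this paper we remove the restrictions on the number of activated nodes and on the period. Let $a_1\le\dots\le a_n\le 1/2$ be the activity rates, and put $T=2\Delta t$ and $\mu=m/(n-1)$. Define

$$
R=-\log\bigl(1-a_1(1-e^{-mT})\bigr)-\sum_{j=2}^n\log\bigl(1-a_j\mu(1-e^{-T})\bigr).\tag{1}
$$

For uniform contacts, with reciprocal contacts counted twice, we prove that $-\log\gamma$ and the exact mean-square exponent both equal $R$ up to a relative error $O(m^{-1/2})$, uniformly in all other parameters. If reciprocal contacts are merged, the same holds asymptotically when $m=o(n)$ and the mean degree is bounded.

The main obstacle is that the Laplacians of overlapping stars do not commute. The matrix Laplace transform bounds of Ahlswede and Winter [9] and Tropp [10] handle noncommuting sums through the trace. Applied to $\gamma$, they lose a factor of order $n$, and so say nothing when the exponent is below $\log (n-1)$. We prove instead that a scalar bound of Bennett–Hoeffding type [11], [12] holds in operator norm with no dimensional factor. The closest earlier result we know is due to Haagerup and Thorbjørnsen [13], who proved dimension-free bounds on expected exponentials of Gaussian matrices by a moment method. Our proof borrows the exponential weights of Davies [14] and the time-dependent norms of Gross [15], and applies them to the Efron–Stein decomposition [16].

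The remaining sections are arranged as follows. Section II states the problem and shows that it is hard for arbitrary contact lists. Section III proves the matrix inequality. Sections IV and V treat uniform and arbitrary contacts, respectively, and Section VI gives a numerical example.

### A. Mathematical Preliminaries

We write $\mathbf 1$ for the all-one vector, $\mathbf 1_{\mathcal N}$ for the indicator vector of a set $\mathcal N$, and $e_i$ for a coordinate vector. The orthogonal projection onto $\mathbf 1^\perp$ is $\Pi$. Eigenvalues of symmetric matrices are ordered as $\lambda_1\le\dots\le\lambda_n$, the semidefinite order is $\preceq$, and $\|\cdot\|$ is the Euclidean or operator norm. For a random symmetric matrix, $\operatorname{Var}X=E[X^2]-E[X]^2$. Throughout, $h(t)=1-e^{-t}$.

## II. Problem Setting

This section defines the model and the two convergence rates, and then examines the cost of approximating them.

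### A. Activity Driven Network

**Definition II.1.** Let $n\ge3$, $\mathcal V=\{1,\dots,n\}$ and $1\le m\le n-1$. Each node $i$ has an *activity rate* $a_i\in(0,1]$ and a *contact list* $\mathcal C_i\subset\mathcal V\setminus\{i\}$ with at least $m$ elements. The snapshots are independent, and each is drawn as follows.

1. Node $i$ is activated with probability $a_i$, independently over $i$.
2. Each activated node independently picks a uniform $m$-element subset of its list and creates an edge to each member.

Contacts are *uniform* if $\mathcal C_i=\mathcal V\setminus\{i\}$ for all $i$, as in [6], [7].

Let $X_i$ be the Laplacian of the star created by node $i$, with $X_i=0$ if $i$ is not activated. The snapshot has Laplacian $L=\sum_iX_i$. Thus two nodes that pick each other are joined with weight two. Corollary IV.3 treats the convention in which these two edges are merged.

### B. Consensus Protocol

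Sampling the protocol $dx/dt=-L(t)x$ at the switching times gives $z_{k+1}=e^{-\Delta tL_k}z_k$, where the $L_k$ are independent copies of $L$. With $T=2\Delta t$, set

$$
\gamma=\lambda_{n-1}(E[e^{-TL}]),\qquad
\rho=\lim_{K\to\infty}\Bigl(\sup_{\|z_0\|=1}E\|\Pi z_K\|^2\Bigr)^{1/K}.
$$

The limit exists by submultiplicativity, and $-\log\rho$ is the exact mean-square exponent. The number $\gamma$ is the norm of $E[e^{-TL}]$ on $\mathbf 1^\perp$. It enters the estimate [1], [6]

$$
P\Bigl(\sup_{k\ge K}\|\Pi z_k\|^2\ge\epsilon\Bigr)\le\epsilon^{-1}\|\Pi z_0\|^2\gamma^K .
$$

The following elementary comparison holds for any distribution of snapshots.

**Proposition II.2.** For every unit vector $x\perp\mathbf 1$,

$$
E[e^{-Tx^\top Lx}]\le\rho\le\gamma.\tag{2}
$$

*Proof.* Conditioning on $z_k$ gives $E\|\Pi z_{k+1}\|^2\le\gamma E\|\Pi z_k\|^2$. For the lower bound, take $z_0=x$ and $\xi=x\otimes x$. The matrix $M=E[e^{-\Delta tL}\otimes e^{-\Delta tL}]$ is positive semidefinite, so

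$$
E\|z_K\|^2\ge E[(x^\top z_K)^2]=\xi^\top M^K\xi\ge(\xi^\top M\xi)^K .
$$

Finally, $\xi^\top M\xi=E[(x^\top e^{-\Delta tL}x)^2]\ge E[e^{-Tx^\top Lx}]$ by Jensen's inequality. ∎

### C. Computational Difficulty

For general contact lists, the difficulty noted in [6] is intrinsic.

**Theorem II.3.** Fix $0<\epsilon<1$. Given an activity driven network and an integer $\Delta t\ge1$ in unary, it is NP-hard to compute a number $V$ with $V\le-\log\rho\le\Delta t^{1-\epsilon}V$. This holds even if $m=2$, all $a_i=1$, and all lists have at most four elements. The same is true for $\gamma$.

*Proof.* We reduce from set splitting with sets of size two or three, which is NP-complete [17, problem SP4]. The task is to color the elements with colors $r$ and $b$ so that every given set contains both colors. Create the following nodes.

- For each color $c$, create $c_1,c_2,c_3$, each listing the other two.
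- For each element, create a node with list $\{r_1,r_2,b_1,b_2\}$.
- For each set $F$ and color $c$, create $u_{F,c}$ with list $F\cup\{c_1\}$, and one more node with list $\{u_{F,c},c_1\}$.

In every snapshot, each node is connected to $r_1$ or $b_1$. Moreover, $u_{F,c}$ is connected to $c_1$ and to some element of $F$. Hence a disconnected snapshot yields a valid coloring. Conversely, given a valid coloring, let each element pick the two nodes of its color, and let $u_{F,c}$ pick $c_1$ and an element of color $c$. This snapshot is disconnected and has probability at least $6^{-n}$.

If a valid coloring exists, (2) with $x$ in the kernel of that snapshot gives $-\log\gamma\le-\log\rho<2n$.

Otherwise every snapshot is connected. A unit vector $x\perp\mathbf 1$ has two entries differing by at least $n^{-1/2}$, and summing along a path between them gives $x^\top Lx\ge n^{-2}$. Thus $-\log\rho\ge-\log\gamma\ge2\Delta t/n^2$.

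For $\Delta t=n^{\lceil3/\epsilon\rceil}$, we obtain $V<2n$ in the first case and $V\ge2n$ in the second. ∎

## III. Sums of Independent Matrices

In this section, $X_1,\dots,X_N$ are arbitrary independent, bounded, positive semidefinite random $d\times d$ matrices, and $Y=\sum_iX_i$. Let $X_i$ be defined on a probability space $\Omega_i$. We regard it as a multiplication operator on $\mathcal H_i=L^2(\Omega_i;\mathbb R^d)$, and identify $\mathbb R^d$ with the constant functions.

A star has one large eigenvalue. To accommodate it, we allow a part of each operator to be set aside as an error term.

**Proposition III.1.** Let $p,q>0$ with $p+q=1$, and let $\lambda,\zeta\ge0$. Suppose that $X_i=X_i'+X_i''$, where $X_i'$ and $X_i''$ are positive semidefinite operators on $\mathcal H_i$. Define matrices $A_i$ and $C_i$ by $A_ix=E[X_i'x]$ and $C_ix=E[X_i''x]$. Assume that

$$
E\|X_i'x-A_ix\|^2\le q\,x^\top A_ix\quad(x\in\mathbb R^d),\qquad \sum_iC_i\preceq\zeta I.\tag{3}
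$$

Assume also that there are deterministic symmetric matrices $M_i$ with

$$
M_i\preceq A_i,\qquad M_i\preceq pI,\qquad\sum_iM_i\succeq\lambda I.\tag{4}
$$

Then, for all $t,\delta>0$,

$$
\|E[e^{-tY}]\|\le\bigl(1-pe^{-\delta}h(t)\bigr)^{\lambda/p}\exp\Bigl(\frac{\zeta h(t)}{2q\delta}\Bigr).\tag{5}
$$

*Proof.* We work in $\mathcal H=L^2(\prod_i\Omega_i;\mathbb R^d)$, with its inner product and norm. Let $E_i$ average over the $i$th coordinate, and put $Q_i=I-E_i$ and $\Gamma=\sum_iQ_i$. The $E_i$ are commuting orthogonal projections. Each commutes with deterministic matrices and with $X_j$ for $j\ne i$. For $w>0$, define

$$
W=w^\Gamma=\prod_i(E_i+wQ_i),\qquad\kappa=w+w^{-1}\ge2 .
$$

We claim that, for every $\phi\in\mathcal H$ and $0<y\le2$,

$$
2\langle\phi,WYW^{-1}\phi\rangle\ge\Bigl[(2-y)\lambda-\frac{\kappa^2-4}{2}\zeta\Bigr]\|\phi\|^2-\Bigl[p(2-y)+q\Bigl(\frac{\kappa^2}{y}-2\Bigr)\Bigr]\langle\phi,\Gamma\phi\rangle.\tag{6}
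$$

To prove this, fix $i$ and write $u=E_i\phi$ and $v=Q_i\phi$. Only the $i$th factor of $W$ can fail to commute with $X_i$. Therefore

$$
2\langle\phi,WX_iW^{-1}\phi\rangle=2\langle u+wv,X_i(u+v/w)\rangle=F(X_i')+F(X_i''),
$$

where $F(X)=2\langle u,Xu\rangle+2\kappa\langle u,Xv\rangle+2\langle v,Xv\rangle$. Set

$$
U=\langle u,X_i'u\rangle^{1/2},\qquad V=\min\{\langle v,X_i'v\rangle^{1/2},\sqrt q\,\|v\|\}.
$$

Since $u$ does not depend on the $i$th coordinate, (3) gives $\|Q_iX_i'u\|\le\sqrt q\,U$. Applying the Cauchy–Schwarz inequality in $\mathcal H$ and for the form of $X_i'$, we get $|\langle u,X_i'v\rangle|\le UV$. Hence

$$
F(X_i')\ge2U^2-2\kappa UV+2V^2\ge(2-y)U^2-(\kappa^2/y-2)V^2 .
$$

Here $\kappa^2/y\ge2$ and $V^2\le q\|v\|^2$. Also, by (4),

$$
U^2=\langle u,A_iu\rangle\ge\langle u,M_iu\rangle\ge\langle\phi,M_i\phi\rangle-p\|v\|^2 .
$$

For the other term, completing the square in $v$ gives

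$$
F(X_i'')\ge-\frac{\kappa^2-4}{2}\langle u,C_iu\rangle\ge-\frac{\kappa^2-4}{2}\langle\phi,C_i\phi\rangle .
$$

Summing over $i$ proves (6).

We now let $w$ depend on time so that the last term of (6) is cancelled. The increasing function $r(s)=(e^s-1)/(qe^s+p)$ satisfies

$$
1-qr=\frac1{qe^s+p},\qquad r'=(1-qr)(1+pr).
$$

For $0\le s\le t/2$, put

$$
\alpha=r(\delta+s),\quad\beta=r(\delta+t-s),\quad w=\sqrt{\beta/\alpha},\quad y=q(\alpha+\beta)\in(0,2).
$$

Then $\kappa^2=(\alpha+\beta)^2/(\alpha\beta)$, and

$$
-\frac{2w'}{w}=\frac1\alpha+\frac1\beta+2(p-q)-pq(\alpha+\beta)=p(2-y)+q\Bigl(\frac{\kappa^2}{y}-2\Bigr).\tag{7}
$$

Fix a unit vector $x\in\mathbb R^d$ and let $\phi(s)=w(s)^\Gamma e^{-sY}x$. By (6) and (7),

$$
\frac d{ds}\|\phi\|^2=\frac{2w'}{w}\langle\phi,\Gamma\phi\rangle-2\langle\phi,WYW^{-1}\phi\rangle\le\Bigl[-(2-y)\lambda+\frac{\kappa^2-4}{2}\zeta\Bigr]\|\phi\|^2.\tag{8}
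$$

Since $\Gamma x=0$, we have $\|\phi(0)\|=1$. Since $w(t/2)=1$, we have $\|\phi(t/2)\|^2=x^\top E[e^{-tY}]x$.

It remains to integrate (8). First,

$$
\int_0^{t/2}(2-y)\,ds=\int_\delta^{\delta+t}\frac{ds}{qe^s+p}=\frac1p\log\frac{q+pe^{-\delta}}{q+pe^{-\delta-t}}\ge-\frac1p\log\bigl(1-pe^{-\delta}h(t)\bigr).
$$

Second, $\alpha\le\beta<1/q$ implies

$$
\kappa^2-4\le\frac\beta\alpha-1\le\frac1{q\alpha}-1=\frac1{q(e^{\delta+s}-1)}\le\frac{e^{-s}}{q\delta},
$$

whose integral over $[0,t/2]$ is at most $h(t)/(q\delta)$. This proves (5). ∎

Without the error term, we obtain the following sharp inequality.

**Theorem III.2.** Let $p,q>0$ and $\lambda\ge0$. Suppose that $\operatorname{Var}X_i\preceq qE[X_i]$ for all $i$, and that (4) holds with $A_i=E[X_i]$. Then, for all $t>0$,

$$
E[e^{-tY}]\preceq\Bigl(\frac{q+pe^{-(p+q)t}}{p+q}\Bigr)^{\lambda/p}I.\tag{9}
$$

In particular, if $0\preceq X_i\preceq I$ and $E[Y]\succeq\lambda I$, then

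$$
E[e^{-tY}]\preceq\Bigl(\frac{1+e^{-2t}}2\Bigr)^{\lambda}I.\tag{10}
$$

In neither bound can the base be decreased, for any $t$.

*Proof.* For (9), apply Proposition III.1 to $X_i/(p+q)$ with $X_i''=0$, and let $\delta\to0$. For (10), take $p=q=1$ and $M_i=E[X_i]$.

Equality holds in (9) for $N$ scalar variables with values in $\{0,p+q\}$ and mean $p$, with $\lambda=Np$.

For (10), take an orthonormal basis $e_0,\dots,e_N$ and independent uniform signs $\sigma_i$. Let $X_i$ be the projection onto the line through $\sqrt Ne_i+\sigma_ie_0$. Then $E[Y]=\lambda I$ with $\lambda=N/(N+1)$. The unit vector $f=N^{-1/2}\sum_i\sigma_ie_i$ satisfies $Ye_0=Yf=\lambda(e_0+f)$. Thus $e_0^\top e^{-tY}e_0=(1+e^{-2\lambda t})/2$, and we let $N\to\infty$. ∎

Under the hypotheses of (10), the bound in [10] is $E[\operatorname{tr}e^{-tY}]\le d\,e^{-\lambda h(t)}$. The example shows that its base $e^{-h(t)}$ is not valid in operator norm without the factor $d$.

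The usual Gaussian form of the Chernoff lower tail does survive. Since $\cosh t\le e^{t^2/2}$, taking $t=\epsilon$ in (10) shows that the expected spectral projection of $Y$ onto $[0,(1-\epsilon)\lambda]$ has norm at most $e^{-\epsilon^2\lambda/2}$.

## IV. Uniform Contacts

In this section contacts are uniform, and $\mu=m/(n-1)$. Matrices are restricted to $\mathbf 1^\perp$. Let $\mathcal S$ be the set of activated nodes and $\nu=|\mathcal S|$. We first show that each activated node contributes its own contraction factor, however the stars overlap.

**Proposition IV.1.** For all $t>0$,

$$
\|E[e^{-tL}\mid\mathcal S]\|\le\Bigl(1-\frac\mu2h(2t)\Bigr)^\nu,\tag{11}
$$

$$
\|E[e^{-tL}\mid\mathcal S]\|\le b(t)^\nu,\qquad b(t)=1-\Bigl(1-\frac3{\sqrt m}\Bigr)\mu h(t).\tag{12}
$$

Moreover, $\operatorname{Var}(L\mid\mathcal S)\preceq2E[L\mid\mathcal S]$.

*Proof.* Consider an activated node $i$ with chosen set $\mathcal N$ and star Laplacian $X$. Let $P$ be the orthogonal projection onto the zero-sum vectors supported in $\mathcal N$, and let $g=e_i-\mathbf 1_{\mathcal N}/m$. Then

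$$
X=P+mgg^\top,\qquad Pg=0,\qquad Xg=(m+1)g .
$$

The space $\mathbf 1^\perp$ is the orthogonal sum of $\mathcal U=\{x\perp\mathbf 1:x_i=0\}$ and the line through $\bar g=E[g]$. Put

$$
p=\frac{m-1}{n-2},\qquad q=1-p,\qquad\text{so that}\quad\mu-p=\frac q{n-1}.
$$

By permutation symmetry, $E[P]$, $E[X]$ and $E[X^2]$ are scalar on each summand. On $\mathcal U$ they equal $p$, $\mu$, and $p+(m+1)(\mu-p)=\mu(1+q)$, respectively. On the line, we have $P\bar g=0$, $X\bar g=\mu ng$ and $\|g-\bar g\|^2=(1-\mu)/m$. Consequently,

$$
E[X]\bar g=\mu n\bar g,\qquad E\|X\bar g-\mu n\bar g\|^2=(1-\mu)\,\bar g^\top E[X]\bar g.\tag{13}
$$

It follows that $E[X]\succeq\mu I$ and $\operatorname{Var}X\preceq(2-\mu)E[X]$. The stars are independent given $\mathcal S$, so the variance bound follows by summation. Theorem III.2 with parameters $(\mu,2-\mu)$ and $M_i=\mu I$ gives (11).

Bound (12) is trivial for $m=1$. For $m=n-1$, it follows from $L\succeq\nu I$. In the remaining cases $p,q>0$, and we use Proposition III.1.

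The subspace $\mathcal K=\{(g^\top x)g:x\in\mathcal U\}$ of $\mathcal H_i$ lies in the eigenspace of the operator $X$ for the eigenvalue $m+1$. Let $X''$ be $m+1$ times the orthogonal projection onto $\mathcal K$, and let $X'=X-X''$. Both operators are positive semidefinite.

For $x\in\mathcal U$, the pointwise projection of $x$ onto $g$ belongs to $\mathcal K$. Hence $X''x=m(g^\top x)g$ and $X'x=Px$. Also $X''\bar g=0$, because $g^\top\bar g$ is constant and $E[g^\top x]=0$ for $x\in\mathcal U$. Therefore $A_i$ equals $p$ on $\mathcal U$ and $\mu n$ on $\bar g$, while $C_i\preceq\frac q{n-1}I$.

For $z=x+c\bar g$ with $x\in\mathcal U$, we have

$$
X'z-A_iz=(P-pI)x+c\mu n(g-\bar g).
$$

The two terms are orthogonal in $\mathcal H_i$, since $P(g-\bar g)=0$ and $E[g-\bar g]=0$. The first has squared norm $pq\|x\|^2$. Together with (13) and $1-\mu\le q$, this verifies (3).

Now put $\varepsilon=m^{-1/2}$, and apply (5) with $M_i=pI$, $\lambda=\nu p$, $\zeta=\nu q/(n-1)$ and $\delta=\varepsilon$. The resulting factor per activated node is

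$$
\bigl(1-pe^{-\varepsilon}h(t)\bigr)e^{\varepsilon\mu h(t)/2}\le1-pe^{-\varepsilon}h(t)+\varepsilon\mu h(t)\le b(t),
$$

where we used $p\ge(1-\varepsilon^2)\mu$. ∎

We can now prove the main result. The degree of node 1 is $m$ times its activation indicator, plus independent Bernoulli variables with means $a_j\mu$. Thus (1) says that $R=-\log E[e^{-TL_{11}}]$.

**Theorem IV.2.** Suppose that contacts are uniform and $a_1\le\dots\le a_n\le1/2$. Then, for all $n\ge3$, $1\le m\le n-1$ and $\Delta t>0$,

$$
\max\Bigl\{\frac16,\ 1-\frac{30}{\sqrt m}\Bigr\}R\le-\log\gamma\le-\log\rho\le\frac n{n-1}R.\tag{14}
$$

*Proof.* For $x=\Pi e_1/\|\Pi e_1\|$, we have $x^\top Lx=\frac n{n-1}L_{11}$. Hence (2) and Jensen's inequality give the last two inequalities.

Write $R=R_{\rm out}+R_{\rm in}$ for the two terms of (1). Put $\bar a=n^{-1}\sum_ja_j$, $D=\mu\sum_{j\ge2}a_j$ and $h=h(T)$. Then $D\ge m\bar a\ge ma_1$. Using $h(mT)\le mh$, and $u\le-\log(1-u)\le1.4u$ on $[0,1/2]$, we find

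$$
Dh\le R\le2.8\,Dh.\tag{15}
$$

Averaging (11) over $\mathcal S$ gives

$$
\gamma\le\prod_{j=1}^n\Bigl(1-\frac{a_j\mu}2h(2T)\Bigr).\tag{16}
$$

Therefore $-\log\gamma\ge Dh/2\ge R/6$.

By (15), it remains to show that $-\log\gamma\ge R-30\varepsilon Dh$ when $\varepsilon=m^{-1/2}\le1/30$. We repeatedly use that $-\log(1-u)$ is 2-Lipschitz for $u\le1/2$.

*Case 1: $T\ge\varepsilon/10$.* Averaging (12) gives $-\log\gamma\ge R_{\rm in}-6\varepsilon Dh$. Since $h\ge0.09\varepsilon$, we also have $R_{\rm out}\le2a_1\le2\varepsilon^2D\le23\varepsilon Dh$. The claim follows.

*Case 2: $T<\varepsilon/10$.* Here $R_{\rm out}$ must be recovered as well. Put $B=b(2T)^{1/2}$ and $\eta=3T\sqrt m$. From $b(2T)\ge1-\mu h(2T)\ge e^{-2\mu T}$ and $1-B\ge(1-B^2)/2$, we obtain

$$
e^{-\mu T}\le B\le1-(1-4\varepsilon)\mu h.\tag{17}
$$

On $\mathbf 1^\perp$ we have $E[L\mid\mathcal S]=\mu(\nu I+nH)$, where $x^\top Hx=\sum_{i\in\mathcal S}x_i^2$. This space splits into three orthogonal subspaces, some possibly zero, on which $H$ is a scalar $\chi$:

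- the zero-sum vectors supported outside $\mathcal S$, with $\chi=0$;
- the zero-sum vectors supported in $\mathcal S$, with $\chi=1$;
- the span of $\Pi\mathbf 1_{\mathcal S}$, with $\chi=1-\nu/n$.

The matrix $G=E[e^{-TL}\mid\mathcal S]$ is invariant under permutations that preserve $\mathcal S$. It is therefore also scalar on each of these subspaces.

Take a unit vector $x$ in one of them, and let $\ell=\mu(\nu+n\chi)\le3m$. Proposition IV.1 gives

$$
E[\|(L-\ell I)x\|^2\mid\mathcal S]\le6m,\qquad x^\top E[e^{-2TL}\mid\mathcal S]x\le B^{2\nu}.
$$

Integrate $e^{-Tu}\le e^{-T\ell}+T|u-\ell|e^{-Tu}$ against the conditional mean of the spectral measure of $L$ at $x$. The Cauchy–Schwarz inequality, (17) and convexity yield

$$
x^\top Gx\le B^\nu(e^{-mT\chi}+\eta)\le B^\nu\bigl(1-h(mT)\chi+\eta\bigr).
$$

When $\chi=0$, we use instead $x^\top Gx\le B^\nu$, which also follows from the Cauchy–Schwarz inequality. The three cases combine into

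$$
G\preceq B^\nu\Bigl[\Bigl(1+\frac{\eta\nu}n\Bigr)I-\bigl(h(mT)-\eta\bigr)H\Bigr].\tag{18}
$$

Note that $\eta\le\frac12\min\{1,mT\}\le h(mT)$.

If the law of $\mathcal S$ is reweighted by $B^\nu$, node $i$ is activated with probability $a_iB/(1-a_i+a_iB)\in[Ba_1,a_i]$. Taking expectations in (18) therefore gives

$$
\gamma\le E[B^\nu]\,\bigl[1+\eta\bar a-(h(mT)-\eta)Ba_1\bigr].
$$

By (17), $-\log E[B^\nu]\ge R_{\rm in}-8\varepsilon Dh$. Since $1-B\le T$, the bracket is at most

$$
1-a_1h(mT)+2\eta\bar a+Ta_1\le1-a_1h(mT)+7\varepsilon DT .
$$

Its negative logarithm is thus at least $R_{\rm out}-14\varepsilon DT$. Finally $T\le1.01h$, so $-\log\gamma\ge R-23\varepsilon Dh$. ∎

In particular, under the hypotheses of the theorem, the bound $\gamma$ of [1], [6] captures the exact mean-square exponent as $m\to\infty$.

Some restriction on the activities is necessary. If all $a_i=1$ and $n\ge2m+2$, then $R\to\infty$ as $\Delta t\to\infty$. However, $-\log\rho$ stays bounded by (2), because a snapshot can be disconnected.

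The next statement is proved in the Appendix.

**Corollary IV.3.** Let $\gamma'$ and $\rho'$ be the rates when reciprocal contacts are merged into one edge of weight one. Consider networks satisfying the hypotheses of Theorem IV.2, with $m/n\to0$ and $m\bar a$ bounded. Then (14) holds for $\gamma'$ and $\rho'$ after subtracting $o(1)R$ from its left side, uniformly in $\Delta t$.

## V. Arbitrary Contacts

This section drops all symmetry assumptions and the restriction on the activities.

**Theorem V.1.** Suppose that $L$ is a sum of independent random Laplacians, each with largest eigenvalue at most $\theta$. Let $\bar\lambda=\lambda_2(E[L])$. Then, for every $\Delta t>0$,

$$
\frac{T\bar\lambda}{1+2\theta T}\le\frac{\bar\lambda}\theta\log\frac2{1+e^{-2\theta T}}\le-\log\gamma\le-\log\rho\le T\bar\lambda.\tag{19}
$$

*Proof.* The first inequality follows from $-\log(1-h(2t)/2)\ge h(2t)/2\ge t/(1+2t)$. The second is (10) for $L/\theta$ on $\mathbf 1^\perp$. For the others, use (2) and Jensen's inequality, with $x$ an eigenvector of $E[L]$ for $\bar\lambda$. ∎

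For any activity driven network we may take $\theta=m+1$. One eigenvalue of the averaged network then determines both exponents within a factor $1+4(m+1)\Delta t$. By Theorem II.3, no polynomial-time method can lower the power of $\Delta t$ in this factor unless P = NP.

For independent unit-weight links with arbitrary probabilities, we may take $\theta=2$. The fast-switching approximation then has relative error at most $8\Delta t$, whatever the size, degrees or spectral gap of the network.

## VI. Numerical Example

We evaluate the bounds for uniform contacts with $n=50$, $m=15$, $\Delta t=3$ and $a_j=j/25500$. Formula (1) gives $e^{-R}\approx0.9848$, while (14) and (16) certify

$$
0.9845\le\rho\le\gamma\le0.9924 .
$$

For comparison, [6] reports $0.9855$ for its one-star model with activities drawn at random from $[0,1/500]$.

Now multiply all activities by 250. Their sum becomes $12.5$, so the sparse model of [6] is undefined. We obtain $R\approx4.03$, and both exponents lie in $[1.91,4.12]$. At this value of $m$, the term $1-30/\sqrt m$ in (14) is not yet informative.

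## VII. Conclusion

Under the hypotheses of Theorem IV.2, the degree distribution of the least active node determines the mean-square consensus exponent at every switching period. The estimate holds within a constant factor for all $m$ and is asymptotically exact as $m\to\infty$. It follows from a dimension-free matrix inequality, which also quantifies the fast-switching approximation for general networks built from independent pieces. We have not determined the exact exponent for fixed $m$, and the restrictions in Corollary IV.3 may be removable.

## Appendix

Here we prove Corollary IV.3, working with matrices on $\mathbb R^n$. The merged Laplacian is $L'=L-Z$, where $Z$ is the Laplacian of the reciprocal pairs. Since $L'_{11}\le L_{11}$, the last two inequalities in (14) remain valid.

For the first inequality, Duhamel's formula gives

$$
e^{-TL'}-e^{-TL}=\int_0^Te^{-sL}Ze^{-(T-s)L'}\,ds .
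$$

Both exponentials in the integrand are doubly stochastic. Hence the absolute values of the entries on the left sum to at most $2T\operatorname{tr}Z$. Also, $E[\operatorname{tr}Z\mid\mathcal S]\le\mu^2\nu^2$.

Let $\nu_*$ be the size of the smaller nonempty set among $\mathcal S$ and its complement. The matrix $E[e^{-TL'}-e^{-TL}\mid\mathcal S]$ is symmetric, and its absolute row sums are constant on each of these two sets. Its norm is therefore at most $2T\mu^2\nu^2/\nu_*$.

We have $\nu/\nu_*\le3$ if $\nu\le3n/4$, and $\nu/\nu_*\le n$ always. Since all $a_j\le1/2$, Chebyshev's inequality gives $P(\nu>3n/4\mid i\in\mathcal S)=O(1/n)$. Thus

$$
E[\nu^2/\nu_*]=\sum_ia_iE[\nu/\nu_*\mid i\in\mathcal S]=O(n\bar a).
$$

It follows that, with an absolute implied constant,

$$
|\gamma'-\gamma|=O(T\mu D).\tag{20}
$$

Suppose first that $T\le\mu^{-1/2}$. Since $D\le2m\bar a$ is bounded, (14) and (15) bound $\gamma$ away from zero. Moreover, $T\mu D\le(1+T)\mu Dh(T)=o(1)R$. Hence (20) gives $-\log\gamma'\ge-\log\gamma-o(1)R$, as required.

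For $T>T_0=\mu^{-1/2}$, use that $\gamma'$ is nonincreasing in $T$. Formula (1) gives

$$
0\le R(T)-R(T_0)\le2(a_1+D)e^{-T_0}=o(1)R(T),
$$

so the bound at $T_0$ implies the bound at $T$. ∎
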